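# EXACT SMOOTHING OF SYMMETRIC DUAL NONDIFFERENTIABLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

A Lipschitz convex-concave function on a product of two convex bodies is shown to coincide, outside a set of relative measure $\varepsilon$, with a convex-concave function whose gradient has Lipschitz constant $O(1/\varepsilon)$. The order in $\varepsilon$ is best possible and the dependence on the dimension is polynomial. Twice continuous differentiability can be achieved for strongly convex-concave kernels, but fails in general, even for a selfdual program in two variables. Parametric programs and uniform approximation on unbounded domains are also treated.

## 1. Introduction

Symmetric duality has been developed both for differentiable and for nondifferentiable kernels. Dantzig, Eisenberg and Cottle [7] attached a pair of programs to a smooth convex-concave function $K(x,y)$, and Mond and Cottle [12] obtained selfduality for skew symmetric $K$. Chandra and Husain [6] joined the two cases by adding square roots of quadratic forms to a $C^2$ kernel, and Mond and Schechter [13] admitted support functions. This raises the question of how much of an *arbitrary* convex-concave kernel the differentiable theory can reproduce exactly. Mollification does not answer it, since in general it changes the kernel almost everywhere.

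For convex functions the corresponding question, of Lusin type, has been studied in detail. A convex function agrees with a $C^2$ function outside a set of small measure (see Alberti [1]), but that function need not be convex. Azagra and Hajłasz [5] preserved convexity, on sets of finite measure, with a function of class $C^{1,1}$. Azagra, Drake and Hajłasz [4] reached class $C^2$ for locally strongly convex functions. Their constructions use operations such as maxima and convex envelopes, which do not preserve convexity-concavity.

In this paper we settle the question for convex-concave functions on sets of finite measure. Class $C^{1,1}$ can always be reached (Theorem 1 and Corollary 1), with an explicit bound for Lipschitz kernels on convex bodies. If such a kernel is strongly convex-concave, one can reach the $C^2$ kernels with definite Hessians used in [6] and [7] (Theorem 2). In general $C^{1,1}$ is the limit: no twice differentiable convex-concave function agrees with $(x-y)\max(x,y)$ on more than half of the unit square (Theorem 3).

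The difficulty is that a correction in $y$ at one point spreads along every set on which the kernel is affine in $x$. We detect this spreading by an argument of Perron type, and bound its measure by the monotonicity of mixed volumes.

## 2. Notations and statement of the problems

Let $n,m\ge1$, $N=n+m$ and $z=(x,y)\in R^n\times R^m$. The symbol $|\cdot|$ denotes the Euclidean or the operator norm, and $\operatorname{vol}$ denotes Lebesgue measure. A convex body is a compact convex set with interior points. The relative measure of a subset of a body $Z$ is its volume divided by $\operatorname{vol}Z$. The subscripts 1 and 2 on $\nabla$ and $\partial$ refer to $x$ and $y$, and $D^2$ is the full Hessian. A function is convex-concave if it is convex in $x$ and concave in $y$. For $n=m$ it is skew symmetric if $K(x,y)=-K(y,x)$.

A convex-concave kernel $K$ defines the following pair, where $\partial_1K$ is the subdifferential in $x$ and $\partial_2K$ the superdifferential in $y$.

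**Primal $(P_K)$:** Minimize $K(x,y)-y^Tq$ subject to $q\in\partial_2K(x,y)$, $q\le0$, $x\ge0$, $y\ge0$.

**Dual $(D_K)$:** Maximize $K(x,y)-x^Tp$ subject to $p\in\partial_1K(x,y)$, $p\ge0$, $x\ge0$, $y\ge0$.

For differentiable $K$ these are the programs of [7]. Our problem is to find a differentiable convex-concave $H$ such that $(P_H)$, $(D_H)$ have the same objective values and constraints as $(P_K)$, $(D_K)$ at most points.

We use three standard facts.

* A finite convex-concave function on a product of open convex sets is locally Lipschitz [14, Theorem 35.1].
* Two locally Lipschitz functions are differentiable, with equal derivatives, at almost every point where they agree [8].
* A convex function has a second order Taylor expansion almost everywhere (Alexandrov's theorem [8]).

Fix unit vectors $v_0,\dots,v_m\in R^m$ forming a regular simplex. Their convex hull contains the ball of radius $1/m$ about $0$, and
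$$\sum_i v_i=0,\qquad \frac1{m+1}\sum_i v_iv_i^T=\frac1mI.\tag{1}$$
For a function $L$ and $r>0$ put
$$L_r(x,y)=\frac1{m+1}\sum_{i=0}^mL(x,y+rv_i).$$
If $L$ is convex-concave, then so is $L_r$, and $L_r\le L$.

## 3. Exact smoothing

Fix $M>0$. Let $\mathcal A$ be the class of functions $f:R^N\to R$ such that $f$ is convex in $x$ and $f+\frac M2|z|^2$ is convex in $z$. If $U:R^N\to R$ has a minorant in $\mathcal A$, put
$$\mathcal EU=\sup\{f\in\mathcal A: f\le U\}.$$
The first lemma is a version of Ilmanen's insertion lemma (see [9], [11]) that respects convexity-concavity.

**LEMMA 1.** *The function $\mathcal EU$ belongs to $\mathcal A$. Each of the following properties passes from $U$ to $\mathcal EU$:*

*(a) $U$ is $\Lambda$-Lipschitz;*

*(b) $U$ is concave in $y$;*

*(c) $U-\frac M2|z|^2$ is concave.*

*In case (c), $\mathcal EU$ has an $M$-Lipschitz gradient.*

**Proof.** The class $\mathcal A$ is closed under translations, averages, addition of constants and finite-valued suprema. Hence $W=\mathcal EU$ lies in $\mathcal A$, and in particular is continuous. In case (a), $W(z+\zeta)-\Lambda|\zeta|$ is a minorant of $U$ in $\mathcal A$, so it is at most $W(z)$.

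In case (c) the same reasoning gives
$$\tfrac12W(z+\zeta)+\tfrac12W(z-\zeta)-\tfrac M2|\zeta|^2\le W(z).$$
In case (b) it gives this inequality for $\zeta=(0,\eta)$ without the quadratic term. Midpoint concavity and continuity now prove both assertions.

Finally, in case (c) the mollifications of $W$ have Hessians between $-MI$ and $MI$, so $\nabla W$ is $M$-Lipschitz. ∎

We next show that, where $\mathcal EK$ fails to touch $K$, its tangent plane in $x$ detects large curvature in $y$, possibly at a distant point.

**LEMMA 2.** *Let $K:R^N\to R$ be convex-concave with a minorant in $\mathcal A$, and let $L=\mathcal EK$. Suppose that $L(z_0)<K(z_0)$ at $z_0=(x_0,y_0)$, and that $L$ has a second order expansion there with $|D^2L(z_0)|\le M/4$. Put*
$$T(x)=L(z_0)+\nabla_1L(z_0)^T(x-x_0),\qquad \kappa=\frac{M}{64m^2},$$
*and suppose that $\Phi=\{x:L(x,y_0)=T(x)\}$ is bounded. Then, for all sufficiently small $r>0$,*
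$$\sup_{x\in R^n}\,[T(x)-L_r(x,y_0)]>\kappa r^2.\tag{2}$$

**Proof.** By Lemma 1, $L$ is convex-concave. The convex functions
$$h=L(\cdot,y_0)-T,\qquad k=K(\cdot,y_0)-T$$
satisfy $0\le h\le k$. The zero set $\Phi$ of $h$ is compact and contains $x_0$, so both functions grow at least linearly at infinity.

The zero set $\Gamma$ of $k$ is a compact convex subset of $\Phi$ not containing $x_0$. By separation there is an affine function $\alpha$ with $\alpha<0$ on $\Gamma$ and $\max_\Phi\alpha=1$. If $\Gamma$ is empty, take $\alpha\equiv1$. Now $h>0$ on the closed set $\{\alpha\ge\frac32\}$ and $k>0$ on the closed set $\{\alpha\ge0\}$. By linear growth there is therefore $C>0$ with
$$\alpha\le\tfrac32+Ch,\qquad \alpha\le Ck\qquad\text{on }R^n.\tag{3}$$

Suppose that (2) fails for arbitrarily small $r$. For such an $r$, the affine function $T-\kappa r^2$ lies below the mean of the finite convex functions $L(\cdot,y_0+rv_i)$. By the formula for the conjugate of a sum [14, Theorem 16.4], it is the mean of affine functions $a_i\le L(\cdot,y_0+rv_i)$.

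Let $\lambda_i(y)$ be the barycentric coordinates of $y$ with respect to the points $y_0+rv_i$, and put
$$b(x,y)=\sum_i\lambda_i(y)a_i(x).$$
This function is affine in each variable separately. Its definition and the concavity of $L$ in $y$ give
$$b(x,y_0)=T(x)-\kappa r^2,\qquad b\le L\le K\quad\text{for }|y-y_0|\le r/m.\tag{4}$$
Write $y$ as the midpoint of $y_0$ and $2y-y_0$. Concavity in $y$ and (4) then give
$$L\ge b+\tfrac12h,\qquad K\ge b+\tfrac12k\qquad\text{on }\Sigma=\{(x,y):|y-y_0|\le r/(2m)\}.\tag{5}$$

Let $Q$ be the constant matrix of mixed second derivatives of $b$. Take $\zeta=(\xi,\eta)$ with $|\xi|=|\eta|=r/m$, and add the inequalities $b\le L$ at $z_0+\zeta$ and $z_0-\zeta$. This yields
$$2\xi^TQ\eta-2\kappa r^2\le\tfrac M4|\zeta|^2+o(r^2).$$
Hence $|Q|\le M/4+\kappa m^2+o(1)$. We may thus fix an $r$ for which (2) fails, $|Q|\le M/2$ and $2\kappa r^2C\le\frac12$.

Define
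$$\ell(x,y)=b(x,y)+2\kappa r^2\alpha(x)-\tfrac M4|y-y_0|^2.$$
It is affine in $x$ and its Hessian is at least $-MI$, so $\ell\in\mathcal A$. By (3) and (5), $\ell\le K$ on $\Sigma$, while on the boundary of $\Sigma$
$$\ell\le L+3\kappa r^2-\frac{Mr^2}{16m^2}=L-\kappa r^2.$$

Let $L'=\max(L,\ell)$ on $\Sigma$ and $L'=L$ elsewhere. Then $L'$ is convex in $x$, and it equals $L$ near each boundary point of $\Sigma$. So $L'+\frac M2|z|^2$ is locally convex, hence convex. Thus $L'\in\mathcal A$ and $L'\le K$, which forces $L'\le L$.

However, at a point $x_1\in\Phi$ with $\alpha(x_1)=1$ we have $\ell(x_1,y_0)=L(x_1,y_0)+\kappa r^2$. This is a contradiction. ∎

The supremum in (2) is controlled, on average, by the following inequality.

**LEMMA 3.** *Let $g\le f$ be finite convex functions on $R^n$, and let $S$ be a convex body. Then*
$$\int_S\max_{u\in S}\,[f(x)+\nabla f(x)^T(u-x)-g(u)]\,dx\le(n+1)\int_S(f-g)\,dx.\tag{6}$$

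**Proof.** Take $c>\max_Sf$, and consider the convex bodies $P\subset P'$ in $R^{n+1}$ given by
$$P=\{(x,t):x\in S,\ f(x)\le t\le c\},\qquad P'=\{(x,t):x\in S,\ g(x)\le t\le c\}.$$
Let $s_P$, $s_{P'}$ be their support functions and $\nu$ the outer unit normal of $P$. The integral formula for mixed volumes and their monotonicity [16, Section 5.1] give
$$\frac1{n+1}\int_{\partial P}s_{P'}(\nu)=V(P',P,\dots,P)\le\operatorname{vol}P',\qquad \frac1{n+1}\int_{\partial P}s_P(\nu)=\operatorname{vol}P.$$
So the integral of the nonnegative function $s_{P'}(\nu)-s_P(\nu)$ over $\partial P$ is at most the right side of (6).

On the graph of $f$, the product of $\nu$ and the area element is $(\nabla f(x),-1)\,dx$. The integral over this graph is therefore the left side of (6). ∎

We also need two bounds on average curvature. The second uses Minty's change of variables, as in [2].

**LEMMA 4.** *Let $X\subset R^n$ and $Y\subset R^m$ be convex bodies containing the unit balls about $0$, and let $Z=X\times Y$. Let $L\in\mathcal A$ be concave in $y$ and $\Lambda$-Lipschitz. Then, for all $x\in R^n$ and $r,t>0$,*
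$$\int_Y(L-L_r)(x,y)\,dy\le\tfrac12\Lambda r^2(1+r)^{m-1}\operatorname{vol}Y,\tag{7}$$
$$\int_Z\big(1+t^2|D^2L|^2\big)^{1/2}dz\le(1+\Lambda t)^N\operatorname{vol}Z.\tag{8}$$

**Proof.** The mollifications of $L$ satisfy the same hypotheses and converge uniformly to $L$. Their Hessians converge to $D^2L$ wherever $L$ has a second order expansion. By Fatou's lemma we may therefore assume that $L$ is smooth.

Put $\varphi=L(x,\cdot)$. Taylor's formula and (1) give
$$(L-L_r)(x,y)=\frac1{m+1}\sum_i\int_0^r(r-s)\big[-v_i^TD^2\varphi(y+sv_i)v_i\big]\,ds.$$
The integrands are nonnegative, and $Y+sv_i\subset(1+r)Y$. By (1) and the divergence theorem, the left side of (7) is at most
$$\frac{r^2}{2m}\int_{(1+r)Y}(-\Delta\varphi)\le\frac{\Lambda r^2}{2m}(1+r)^{m-1}\operatorname{area}(\partial Y).$$
Since $y^T\nu\ge1$ on $\partial Y$, we have $\operatorname{area}(\partial Y)\le m\operatorname{vol}Y$. This proves (7).

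The map $G=(\nabla_1L,-\nabla_2L)$ is monotone and $|G|\le\Lambda$. Hence $z\mapsto z+tG(z)$ is injective and sends $Z$ into $(1+\Lambda t)Z$. Monotonicity also gives
$$|(I+tDG)\zeta|^2\ge|\zeta|^2+t^2|D^2L\,\zeta|^2.$$
All singular values of $I+tDG$ are thus at least $1$, and the largest is at least $(1+t^2|D^2L|^2)^{1/2}$. The change of variables formula proves (8). ∎

**THEOREM 1 (Exact smoothing).** *Let $X\subset R^n$ and $Y\subset R^m$ be convex bodies, each containing a ball of radius $\rho$. Let $K$ be convex-concave and $\lambda$-Lipschitz on $Z=X\times Y$, and let $0<\varepsilon\le1$. Then there is a differentiable convex-concave function $H$ on $R^N$ such that*

*(i) $H=K$ on $Z$ outside a set of relative measure at most $\varepsilon$;*

*(ii) $\nabla H$ is Lipschitz with constant $400N^3\lambda/(\rho\varepsilon)$;*

*(iii) $|H-K|\le\varepsilon\lambda\rho$ on $Z$.*

**Proof.** After translation and scaling, $\rho=\lambda=1$ and the balls are centred at $0$. Put
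$$M=\frac{400N^3}{\varepsilon},\qquad\beta=\frac{\varepsilon}{8N},\qquad\tau=\frac{18\sqrt N}{M},$$
so that $\tau\le\beta/2$.

*Step 1: extension.* The function
$$K_0(x,y)=\min_{u\in X}\max_{v\in Y}\,[K(u,v)+|x-u|-|y-v|]$$
is convex-concave on $R^N$, is $1$-Lipschitz in each variable, and equals $K$ on $Z$. The gauges $\gamma_X$, $\gamma_Y$ of $X$ and $Y$ are also $1$-Lipschitz. We extend $K$ to $R^N$ by
$$K=K_0+(\gamma_X(x)-1)_+-(\gamma_Y(y)-1)_+.$$
The extension is convex-concave and $3$-Lipschitz.

Its convolution with the Gaussian of covariance $(3/M)^2I$ is convex-concave, has Hessian of norm at most $M$, and differs from $K$ by at most $\tau/2$. Subtracting $\tau/2$ gives a minorant of $K$ in $\mathcal A$. So $L=\mathcal EK$ satisfies
$$K-\tau\le L\le K.\tag{9}$$
By Lemma 1, $L$ is convex-concave and $3$-Lipschitz. We shall show that $L=K$ on $Z$ outside a set of relative measure $\varepsilon/2$.

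*Step 2: two small sets.* The points of $Z$ with $x\notin(1-\beta)X$ have relative measure at most $n\beta\le\varepsilon/8$. By (8) with $t=4/M$, the points with $|D^2L|>M/4$ have relative measure at most
$$\frac{(1+12/M)^N-1}{\sqrt2-1}\le\frac{60N}{M}\le\frac{15N^3}{M}.$$
Let $E$ be the set of all other points of $Z$ at which $L<K$ and $L$ has a second order expansion.

*Step 3: localization.* Let $z_0=(x_0,y_0)\in E$, and define $T$ as in Lemma 2. By (9), the convex function $K_0(\cdot,y_0)-T$ is nonnegative on $X$ and at most $\tau$ at $x_0$.

Any $x\notin X$ can be written as $x_0+s(x'-x_0)$ with $x'\in\partial X$ and $s>1$. Convexity along this ray gives
$$K_0(x,y_0)-T(x)\ge-(s-1)\tau,\qquad\gamma_X(x)-1\ge(s-1)\beta.$$
With (9) and $\tau\le\beta/2$, we obtain
$$L(x,y_0)-T(x)\ge\tfrac12\big(\gamma_X(x)-1-\beta\big)\qquad(x\notin X).\tag{10}$$
Thus $\Phi$ is bounded and Lemma 2 applies.

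Put $S=(1+2\beta)X$. Outside $S$, (10) gives $T-L_r(\cdot,y_0)\le3r-\beta/2$, which is negative for small $r$. For such $r$ the supremum in (2) may be restricted to $S$.

*Step 4: the measure of $E$.* For almost every $(x,y)\in S\times Y$ define
$$\delta_r(x,y)=\max_{u\in S}\,[L(x,y)+\nabla_1L(x,y)^T(u-x)-L_r(u,y)].$$
Taking $u=x$ shows that $\delta_r\ge0$. By Step 3, $\liminf_{r\to0}\delta_r/r^2\ge\kappa$ on $E$. Apply Fatou's lemma, then Lemma 3 for each fixed $y$, and then (7) for each fixed $x$:
$$\kappa\operatorname{vol}E\le\liminf_{r\to0}\frac{n+1}{r^2}\int_{S\times Y}(L-L_r)\le\tfrac32(n+1)\operatorname{vol}S\operatorname{vol}Y.$$
Since $\operatorname{vol}S\le e^{1/4}\operatorname{vol}X$, the relative measure of $E$ is at most $125N^3/M$. Together with Step 2, the set $Z\cap\{L<K\}$ has relative measure at most
$$\frac\varepsilon8+\frac{140N^3}{M}<\frac\varepsilon2.$$

*Step 5: insertion.* Apply the same argument to $-K$, exchanging the roles of $x$ and $y$. We obtain a function $U$ with $K\le U\le K+\tau$ such that $U$ is concave in $y$, $U-\frac M2|z|^2$ is concave, and $Z\cap\{U>K\}$ has relative measure less than $\varepsilon/2$.

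Put $H=\mathcal EU$. By Lemma 1, $H$ is convex-concave and $\nabla H$ is $M$-Lipschitz. Since $L\in\mathcal A$ and $L\le U$, we have $L\le H\le U$. Hence $|H-K|\le\tau\le\varepsilon$, and $H=K$ wherever $L=K=U$. ∎

**COROLLARY 1.** *Let $K$ be finite and convex-concave on a product of open convex sets, let $A$ be a subset of finite measure, and let $\varepsilon>0$. Then there is a convex-concave $H$ on $R^N$, with Lipschitz gradient, such that $H=K$ and $\nabla H=\nabla K$ on $A$ outside a set of measure $\varepsilon$. At these points $(P_H)$, $(D_H)$ have the same objective values and constraints as $(P_K)$, $(D_K)$.*

**Proof.** Choose a product of convex bodies, inside the domain, that contains all of $A$ except for measure $\varepsilon/2$. Apply Theorem 1 on it and use the first two facts of Section 2. ∎

The strong duality theorems of [6] and [7] require a $C^2$ kernel with a definite Hessian. We now obtain such kernels under strong convexity-concavity. This is a counterpart, on bounded sets, of the theorem of [4].

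**THEOREM 2 (Definite Hessians).** *Let $K$ be Lipschitz on a product $Z$ of convex bodies, and suppose that $K-\frac\mu2(|x|^2-|y|^2)$ is convex-concave for some $\mu>0$. Then for every $\varepsilon>0$ there is $H\in C^2(R^N)$ with*
$$\nabla_{11}H\succeq\tfrac\mu2I,\qquad\nabla_{22}H\preceq-\tfrac\mu2I,$$
*such that $H=K$ on $Z$ outside a set of relative measure $\varepsilon$.*

**Proof.** Apply Theorem 1 to $K-\frac\mu2(|x|^2-|y|^2)$ and add the quadratic back. We may then assume that the convexity hypothesis holds on $R^N$ and that $\nabla K$ is Lipschitz.

By Whitney's theorem [18], a function with Lipschitz gradient agrees with a $C^2$ function outside a set of arbitrarily small measure. Let $\varphi$ be such a function for $K$, and put $w=\varphi-K$. At almost every zero of $w$, the gradient $\nabla w$ vanishes and has derivative zero.

By Egorov's theorem there is a compact set $F\subset Z$ of such points, of relative measure as near to $1$ as we wish, on which this differentiability is uniform. Thus, on $F_s=\{z:\operatorname{dist}(z,F)\le s\}$,
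$$\sup|\nabla w|=o(s),\qquad\sup|w|=o(s^2)\qquad(s\to0).\tag{11}$$
Also $D^2\varphi=D^2K$ on $F$. So for small $s$ we have $\nabla_{11}\varphi\succeq\frac34\mu I$ and $\nabla_{22}\varphi\preceq-\frac34\mu I$ on $F_s$.

Choose a smooth $\theta$ with values in $[0,1]$, equal to $1$ on $F$ and supported in $F_s$, with $|\nabla\theta|=O(1/s)$ and $|D^2\theta|=O(1/s^2)$. Let $K^\sigma$ be the mollification of $K$ at scale $\sigma$, and put
$$H=\theta\varphi+(1-\theta)K^\sigma.$$
Take $s$ small and then $\sigma$ small. By (11), $D^2H$ differs from $\theta D^2\varphi+(1-\theta)D^2K^\sigma$ by at most $\mu/4$ in norm. Since $\nabla_{11}K^\sigma\succeq\mu I$ and $\nabla_{22}K^\sigma\preceq-\mu I$, the required bounds follow. Finally, $H=K$ on $F$. ∎

## 4. Selfduality

A skew symmetric kernel gives a selfdual program [6], [12]. We now show that exact smoothing preserves this property, and that selfdual programs already mark the limit of Theorem 1.

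**THEOREM 3 (Selfduality).**

*(a) Suppose that $X=Y$ and $K$ is skew symmetric. Then $H$ can be chosen skew symmetric in Theorem 2, and also in Theorem 1 if $400$ is replaced by $800$.*

*(b) The kernel*
$$K(x,y)=(x-y)\max(x,y)$$
*on $R\times R$ is skew symmetric and convex-concave, and has a Lipschitz gradient. Every twice differentiable convex-concave function on $(0,1)^2$ agrees with it on a set of area at most $\frac12$. This bound is attained.*

**Proof.** For (a), construct $H$ with $\varepsilon/2$ in place of $\varepsilon$, and replace it by $\frac12[H(x,y)-H(y,x)]$. The exceptional measure at most doubles, and the other properties are retained.

For (b), skew symmetry is evident. The identity $K=(x-y)_+^2-y^2+xy$ shows that $\nabla K$ is Lipschitz and that $K$ is convex in $x$. Concavity in $y$ follows by skew symmetry.

Let $H$ be twice differentiable and convex-concave on $(0,1)^2$. Let $E$ be the set where $H=K$ and $\nabla H=\nabla K$; it differs from $\{H=K\}$ by a null set. For $0<t<1$ consider the segments
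$$I_t=\{(x,t):0<x<t\},\qquad J_t=\{(t,y):0<y<t\}.$$
On these, $K$ equals $t(x-t)$ and $t(t-y)$ respectively. Let $\Theta$ be the set of $t$ for which $E$ meets both segments.

Suppose that $t\in\Theta$, with $(x_1,t)\in E\cap I_t$ and $(t,y_1)\in E\cap J_t$. The tangent inequalities at these points give
$$H(x,t)\ge t(x-t),\qquad H(t,y)\le t(t-y)\qquad(0<x,y<1).$$
Hence $H(t,t)=0$. The nonnegative convex function $H(x,t)-t(x-t)$ vanishes at $x_1$ and at $t$, and so on all of $[x_1,t]$. Likewise $H(t,y)=t(t-y)$ for $y\in[y_1,t]$. Consequently, at $(t,t)$,
$$H_x=t,\qquad H_y=-t,\qquad H_{xx}=H_{yy}=0.$$

The function $\psi(t)=H_x(t,t)-H_y(t,t)$ has derivative $H_{xx}(t,t)-H_{yy}(t,t)$. So $\psi(t)=2t$ and $\psi'(t)=0$ for every $t\in\Theta$. It follows that each point of $\Theta$ is isolated, and $\Theta$ is countable.

For almost every $t$, therefore, $E$ misses one of $I_t$, $J_t$. By Fubini's theorem its area is at most $\int_0^1t\,dt=\frac12$. Equality holds for $H=y(x-y)$. ∎

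Apart from the term $xy$, the kernel in (b) is the augmented Lagrangian term of [15] for one inequality constraint, with multiplier $-y$. By Fubini's theorem, $K(x_1,y_1)$ on the unit cube gives the same obstruction for all $n,m\ge1$.

## 5. Special cases

(i) Let $K(x,y)=f(x)$, with $f$ convex and Lipschitz on $X$. Applying Theorem 1 and fixing a suitable $y$ recovers the convex approximation theorem of [5] on convex bodies.

(ii) Let $K=K_0(x,y)+(x^TBx)^{1/2}-(y^TCy)^{1/2}$, with $K_0$ convex-concave of class $C^2$ and $B$, $C$ positive semidefinite, as in [6]. Theorem 1 applies on every product $Z$ of convex bodies in the domain. Theorem 2 applies if $\nabla_{11}K_0$ and $-\nabla_{22}K_0$ are positive definite on $Z$. The same holds with the support functions of [13]. Here the nonsmooth terms involve $x$ and $y$ separately, a feature that the theorems do not require.

(iii) Let $K=|x_1|$ on $[-1,1]^N$, and let $\nabla H$ be $M$-Lipschitz. Two points where $\nabla H=\nabla K$, on opposite sides of $x_1=0$, are at least $2/M$ apart. Considering lines parallel to the $x_1$-axis, we see that $\{H\ne K\}$ has relative measure at least $\min(\frac12,1/M)$. Thus the order $1/\varepsilon$ in Theorem 1 cannot be improved. We do not claim that the factor $N^3$ is optimal.

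(iv) Let $K=|x|$ on $R\times R$, and let a convex-concave $H$ equal $K$ outside a set of finite measure. For almost every $x$, the concave function $H(x,\cdot)$ must be the constant $|x|$. By continuity, $H=K$. So the finite measure of $A$ cannot be dropped from Corollary 1.

## 6. Certain extensions

### (i) Parametric programs

The optimal solution of a given program may lie in the exceptional set of Theorem 1. To preserve solutions, we apply that theorem to the optimal value instead.

For $c=(a,b)$, replacing $K$ by $K-a^Tx-b^Ty$ perturbs the cost vector and right-hand side of $(P_K)$. We treat these perturbations in saddle point form.

**THEOREM 4 (Exact regularization).** *Let $K$ be continuous and convex-concave on a product $X\times Y$ of nonempty compact convex sets, on which $|z|\le R$. Let $\Pi\subset R^n\times R^m$ be a product of two convex bodies containing balls of radius $\rho$, and let $0<\varepsilon\le1$. Then there is an extended real valued convex-concave kernel $\hat K$ on $R^N$ with the following properties.*

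*(a) For every $c$, the function $\hat K(z)-c^Tz$ has exactly one saddle point $z(c)$. The map $c\mapsto z(c)$ is Lipschitz with constant $400N^3R/(\rho\varepsilon)$.*

*(b) For all $c\in\Pi$ outside a set of relative measure $\varepsilon$, the point $z(c)$ is also the unique saddle point of $K(z)-c^Tz$ on $X\times Y$, and the two saddle values agree.*

**Proof.** By the minimax theorem,
$$W(c)=\max_{x\in X}\min_{y\in Y}[c^Tz-K(z)]=\min_{y\in Y}\max_{x\in X}[c^Tz-K(z)].$$
This function is convex in $a$, concave in $b$ and $R$-Lipschitz. Every saddle point $(x,y)$ of $K(z)-c^Tz$ satisfies $x\in\partial_1W(c)$ and $y\in\partial_2W(c)$. Where $W$ is differentiable, the unique saddle point is therefore $\nabla W(c)$, with value $-W(c)$.

Let $H$ be given by Theorem 1 for $W$ on $\Pi$. Take for $\hat K$ the conjugate saddle function
$$\hat K(z)=\sup_a\inf_b\,[c^Tz-H(c)].$$
Conjugate closed proper saddle functions have mutually inverse subdifferentials [14, Theorem 37.5]. Hence the only saddle point of $\hat K(z)-c^Tz$ is $z(c)=\nabla H(c)$.

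Moreover, $c$ is a saddle point of $c'\mapsto c'^Tz(c)-H(c')$. So $\hat K(z(c))-c^Tz(c)=-H(c)$. Both assertions now follow from Theorem 1. ∎

### (ii) Uniform approximation

Exact agreement on most of an unbounded domain is impossible in general, by Section 5(iv). Uniform approximation, however, needs no restriction on growth. The corresponding result for convex functions is due to Azagra [3], who obtains real analytic approximations on every open convex domain.

**THEOREM 5 (Uniform approximation).** *Let $K$ be finite and convex-concave on a product $X\times Y$ of open convex sets, and let $\varepsilon>0$. Then there is a $C^\infty$ convex-concave $H$ with $|H-K|\le\varepsilon$ on $X\times Y$. If neither $X$ nor $Y$ contains a line, as for the open orthants, then $H$ can be chosen real analytic, with $\nabla_{11}H$ and $-\nabla_{22}H$ positive definite.*

**Proof.** Suppose first that $\ell\le u$ are finite functions on $X\times Y$, with $\ell$ convex in $x$ and $u$ concave in $y$. Then the concave hull
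$$\sup\Big\{\sum_j\lambda_j\ell(x,y_j):\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jy_j=y\Big\}\tag{12}$$
is convex-concave and lies between $\ell$ and $u$; compare Krauss [10].

Let $D=X_1\times Y_1\subset X\times Y$ be a product of convex bodies, and let $\delta>0$. Write $K^\sigma$ for convolution with a radial mollifier supported in the ball of radius $\sigma$. We claim that, for all small $\sigma$, some convex-concave function equals $K^\sigma$ on $D$ and is within $\delta$ of $K$ on $X\times Y$.

Choose a larger such product $X_2\times Y_2$ with $D$ in its interior. Let $R$ bound the partial subgradients and supergradients of $K$ on it. Put
$$K^-(x,y)=\inf_{x'\in X}[K(x',y)+R|x-x'|]\qquad(x\in R^n,\ y\in Y_2),$$
$$K^+(x,y)=\sup_{y'\in Y}[K(x,y')-R|y-y'|]\qquad(x\in X_2,\ y\in R^m).$$
Both functions are finite and convex-concave, and both equal $K$ on $X_2\times Y_2$. Since $K^-$ is $R$-Lipschitz in $x$ and concave in $y$, we have $(K^-)^\sigma\le K+R\sigma$ on $X\times Y_1$ for small $\sigma$. Similarly $(K^+)^\sigma\ge K-R\sigma$ on $X_1\times Y$.

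Define
$$\ell=\begin{cases}\max(K-\delta,(K^-)^\sigma),&y\in Y_1,\\ K-\delta,&y\notin Y_1,\end{cases}\qquad u=\begin{cases}\min(K+\delta,(K^+)^\sigma),&x\in X_1,\\ K+\delta,&x\notin X_1.\end{cases}$$
If also $R\sigma\le\delta$, then $\ell\le u$ on $X\times Y$ and $\ell=u=K^\sigma$ on $D$. So (12) proves the claim.

Now exhaust $X\times Y$ by products of convex bodies $D_j\subset\operatorname{int}D_{j+1}$, and put $K_0=K$. The claim gives convex-concave functions $K_j$ with $|K_j-K_{j-1}|\le2^{-j}\varepsilon$, each equal on $D_j$ to a mollification of $K_{j-1}$.

For $j\ge3$ the function $K_{j-1}$ is smooth near $D_{j-2}$. By choosing $\sigma$ small we can therefore make the $C^j$ norm of $K_j-K_{j-1}$ on $D_{j-2}$ less than $2^{-j}$. The limit $H$ is smooth, convex-concave and within $\varepsilon$ of $K$.

If $X$ contains no line, there are $n$ affine functions $l_i$, positive on $X$, with independent linear parts. Then $\sum_ie^{-l_i}$ is bounded on $X$ and has positive definite Hessian. Add a small multiple of it to $H$, and subtract a small multiple of the corresponding function on $Y$. Both partial Hessians are now definite.

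By Whitney's approximation theorem [17], a $C^2$ function on an open set can be approximated by a real analytic one, together with its first two derivatives, within any positive continuous tolerance. A sufficiently close approximation retains definiteness. Since $\varepsilon$ was arbitrary, the proof is complete. ∎
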